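# What Shared Canonical Component Removal Leaves Behind: A Sharp Out-of-Sample Leakage Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Shared Canonical Component Removal (SCCR) deletes the directions of a raw embedding whose sample canonical correlation with an expert embedding reaches a threshold $\tau$. We ask how strongly the residual can still correlate with the expert view on new data. For Gaussian embeddings, we derive an explicit band that relates sample and population correlation for all raw directions at once. It depends only on the ratios of dimension to sample size and needs no spectral gap or conditioning assumption. When the raw dimension does not exceed the expert dimension, every population covariance asymptotically touches both edges of the band, and the band gives the exact worst-case leakage of unregularized SCCR. With two $d$-dimensional embeddings and $n$ calibration pairs, this leakage exceeds $\tau$ by $\sqrt{2d/n}+O(d/n)$ on Fisher's scale. No positive threshold brings it below $\sqrt{d/n}$.

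## 1 Introduction

A model audit is usually fitted on one group of patients and interpreted on another. For example, an auditor may remove from an image embedding whatever it shares strongly with a dermatologist's annotations. If the residual still predicts the diagnosis in new patients, the auditor credits that gain to information the annotations capture only weakly.

Tello Ayala et al. (2026) introduce SCCR for this purpose. They prove that no regularized canonical correlation at or above $\tau$ remains on the calibration sample. They also prove that the fitted operator is close to its population version when the spectrum has a gap at $\tau$ and the calibration error is small enough. These results leave a question open: *How much of the expert view can survive the removal without appearing in the calibration sample?*

One might expect very little, since sample canonical correlations are inflated under independence and in spiked models. However, when many directions are shared, sampling noise spreads their correlations downward as well as upward. SCCR keeps precisely the directions whose correlations came out lowest. We compute the worst-case size of this selection effect. We make three contributions:

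1. **A simultaneous band.** We bound the sample correlation of every raw direction by explicit functions of its population correlation. The bound holds in finite samples, for every covariance.
2. **Sharpness for every population.** When the raw dimension is at most the expert dimension, we construct directions that reach both edges of the band, whatever the covariance.
3. **The leakage law.** In the same regime, we obtain the exact worst-case leakage of SCCR and the largest threshold that meets a given target. For larger raw dimensions, we obtain the exact worst-case leakage of full linear erasure.

## 2 Related Work

**Concept erasure on finite samples.** LEACE sets the fitted cross-covariance with a concept to zero (Belrose et al., 2023). He et al. (2026) and Jin et al. (2026) observe that information remains on new data. The closest result is by Kaleem (2026), who gives the exact expected held-out residual for a binary attribute with Gaussian classes, together with a minimax lower bound. For vector-valued concepts, arXiv:2612.44042 bounds the remaining cross-covariance using the matrix Bernstein inequality. We treat concepts of growing dimension and positive thresholds, and we identify the exact worst case.

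**High-dimensional canonical correlation analysis.** Wachter (1980) found the limiting spectrum under independence. Bao et al. (2019) and Bykhovskaya and Gorin (2023) study finitely many correlated pairs. Zhang (2023) gives the limiting spectral distribution for arbitrary rank. These results do not control the population correlation of every direction in a data-selected subspace under an arbitrary covariance.

**Simultaneous inference and angle preservation.** Our band is in the spirit of Scheffé (1953). Jiao et al. (2019) show that random projection preserves canonical angles up to a factor $1\pm\varepsilon$ once the target dimension is a large multiple of $d/\varepsilon^2$. The order $\sqrt{d/n}$ is therefore expected. Our contribution is the exact function, at all ratios with total dimension below the sample size.

**Gaussian comparison and conditioning.** We use the inequality of Gordon (1985), with a symmetry step from Thrampoulidis et al. (2015). Du et al. (2026) apply Gordon's inequality to spectral methods in two-view models. Our construction uses the conditioning technique of Bolthausen (2014) and Bayati and Montanari (2011), with many small orthogonal increments as in Montanari and Zhou (2024).

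## 3 Method

### 3.1 Setting

**Paired embeddings.** Let $z_r\in\mathbb R^p$ and $z_e\in\mathbb R^q$ be jointly Gaussian, with positive definite marginal covariances. We observe $n+1$ independent calibration pairs. Put $c_r=p/n$ and $c_e=q/n$, and assume $c_r+c_e<1$.

For $v\ne0$, let $\rho(v)$ be the multiple correlation of $z_rv$ with $z_e$:
$$
\rho(v)^2=\frac{v^\top\Sigma_{re}\Sigma_{ee}^{-1}\Sigma_{er}v}{v^\top\Sigma_{rr}v}.
$$
Define $\hat\rho(v)$ in the same way from the centered sample moments $S_{rr},S_{re},S_{ee}$.

**Leakage.** The linear features of a residual $z_rT$ are the scores $z_rv$ with $v\in V=\operatorname{range}(T)$. We define
$$
\operatorname{leak}(V)=\max_{0\ne v\in V}\rho(v),\qquad
\widehat{\operatorname{leak}}(V)=\max_{0\ne v\in V}\hat\rho(v),
$$
with value zero if $V=\{0\}$. Thus $\operatorname{leak}(V)$ is the largest population canonical correlation between the residual and the expert embedding.

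With zero ridge, SCCR retains the span of the sample canonical directions whose correlations are below $\tau\in(0,1)$. Hence $\widehat{\operatorname{leak}}(V)<\tau$. Unless stated otherwise, SCCR means this version. LEACE retains $\{v:\hat\rho(v)=0\}$.

### 3.2 The correlation band

For $\rho\in[0,1]$, write $\sigma=\sqrt{1-\rho^2}$. For $x^2\le\min(c_r,c_e)$, define
$$
\alpha=\arccos\frac{\sigma\sqrt{1-c_e}}{1+\rho x},\qquad
\beta=\arcsin\frac{\sigma\sqrt{c_r-x^2}}{1+\rho x}.
$$
The edges of the band are $e_\pm(\rho)=\sin\theta_\pm(\rho)$, where
$$
\theta_-(\rho)=\max\Big\{0,\ \min_x(\alpha-\beta)\Big\},\qquad
\theta_+(\rho)=\max_x(\alpha+\beta).
$$
At $\rho=0$, these are Wachter's edges when $p\le q$. We invert the lower edge to define the leakage function
$$
L(\tau)=\max\big(\{0\}\cup\{\rho\in[0,1]:e_-(\rho)\le\tau\}\big).
$$
Lemma A.1 shows that $L$ is continuous and nondecreasing.

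In asymptotic statements, $c_r$ and $c_e$ converge to positive limits whose sum is below one. We then evaluate $e_\pm$ and $L$ at those limits.

## 4 Analysis

### 4.1 A pitfall of sample thresholding

Let $p=q=n/30$ be large, and let every population canonical correlation equal $.55$. At $\tau=.4$, population SCCR removes everything. However, Theorem 4.2 below shows that the smallest sample canonical correlation converges to $e_-(.55)\approx.36$. The fitted operator therefore retains some directions, each with population correlation $.55$.

### 4.2 Theoretical Properties

We first state the band. Proofs of all results are given in Appendices A–D.

**Theorem 4.1 (Simultaneous band).** *Suppose $p+q\le(1-\kappa)n$ with $\kappa>0$. There is a constant $C$, depending only on $\kappa$, with the following property. For every covariance and every $\varepsilon\in(0,1)$, with probability at least $1-Ce^{-n\varepsilon^2/C}$, all $v\ne0$ satisfy*
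$$
e_-(\rho(v))-C\Delta\le\hat\rho(v)\le e_+(\rho(v))+C\Delta,
\qquad
\Delta=\frac{\varepsilon}{|\rho(v)-\sqrt{c_e}|+\sqrt\varepsilon}\le\sqrt\varepsilon .
$$

The error is thus of order $n^{-1/2}$ away from $\rho=\sqrt{c_e}$, and at most of order $n^{-1/4}$ everywhere.

**Theorem 4.2 (The band is attained).**

*(a) If $p\le q$, then for every sequence of covariances, in probability,*
$$
\min_{v\ne0}\big[\hat\rho(v)-e_-(\rho(v))\big]\to0,\qquad
\max_{v\ne0}\big[\hat\rho(v)-e_+(\rho(v))\big]\to0 .
$$

*(b) For arbitrary $p,q$, fix $\rho\in(0,1)$, $\eta>0$ and either sign. There are covariances for which, with probability tending to one, some $v$ satisfies $|\rho(v)-\rho|<\eta$ and $|\hat\rho(v)-e_\pm(\rho)|<\eta$.*

Part (a) says that no population has a narrower band at every $\rho$. The covariance determines only where the edges are touched.

**Theorem 4.3 (Worst-case leakage).**

*(a) On the event of Theorem 4.1, every subspace $V$, however it was chosen, satisfies*
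$$
\operatorname{leak}(V)\le L\big(\widehat{\operatorname{leak}}(V)+C\sqrt\varepsilon\big).
$$
*In particular, SCCR has leakage at most $L(\tau)+o_P(1)$ and LEACE has leakage at most $L(0)+o_P(1)$, uniformly over covariances.*

*(b) Let $p\le q$ and $0\le\rho<L(\tau)$. If all population canonical correlations equal $\rho$, then SCCR has leakage exactly $\rho$ with probability tending to one.*

*(c) Suppose $\lim c_r>\lim c_e$. Then $L(0)$ is the unique solution in $(0,1)$ of*
$$
\rho=\sqrt{c_e}+\sqrt{(1-\rho^2)(c_r-c_e)}. \tag{1}
$$
*If $z_e$ is a subvector of $z_r$, the leakage of LEACE converges to $L(0)$ in probability. The leakage of SCCR, at any threshold, is at least that of LEACE.*

For $p\le q$, the worst-case leakage of SCCR is therefore exactly $L(\tau)$, and equal canonical correlations are least favorable. To meet a target $\rho^\star$ with $e_-(\rho^\star)>0$, one should set $\tau=e_-(\rho^\star)$. No larger threshold works for every covariance.

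The experiments of Tello Ayala et al. use embeddings of equal dimension. In this case the lower edge has a closed form.

**Corollary 4.4 (Equal dimensions).** *Let $c_r=c_e=c$. Then $e_-(\rho)=0$ exactly when $\rho\le\sqrt c$. For $\sqrt c<\rho<1$, we have $e_-(\rho)=\sin(\alpha-\beta)$, evaluated at the negative root of*
$$
\rho(2-c)x^2+c(1+\rho^2)x-\rho c(1-2c)=0. \tag{2}
$$
*Moreover, for fixed $\tau\in(0,1)$,*
$$
L(\tau)\ge\frac{\tau+\sqrt c}{1+\tau\sqrt c},\qquad
\operatorname{artanh}L(\tau)=\operatorname{artanh}\tau+\sqrt{2c}+O(c)\quad\text{as }c\to0 .
$$

**Ridge regularization.** The implemented operator adds a ridge selected by oracle approximating shrinkage (OAS), with the shrinkage coefficient clipped at $a_{\max}<1$. Theorem 4.3(a) covers this operator once we compute the *unregularized* sample leakage of its residual. The nominal threshold cannot be used in its place.

**Proposition 4.5 (OAS can switch removal off).** *Let $z_r=z_e\sim\mathcal N(0,I_d)$ and $d/n\to c\in(0,1/2)$. If $\tau\ge3(1-a_{\max})/a_{\max}$, then SCCR with the OAS ridge is the identity with probability tending to one. Its leakage is then $1$.*

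The reported implementation uses $a_{\max}=1-10^{-6}$, so this covers every practical threshold. It does not contradict the original stability theorem, whose population operator has the same ridge.

### 4.3 The law at the dimensions of the SCCR experiments

Table 1 evaluates the limit formulas at three calibration sizes used by Tello Ayala et al. These are worst-case values in the Gaussian model. They are not measurements of the trained networks.

**Table 1:** Values from Corollary 4.4, rounded to two decimals.

| Study | Dimension | Calibration pairs | Floor $L(0)$ | Leakage $L(.4)$ | Threshold for target $.4$ |
|---|---|---|---|---|---|
| Skin lesions | 32 | 965 | .18 | .58 | .19 |
| Synthetic images | 64 | 4,096 | .13 | .53 | .25 |
| Treatment dropout | 64 | 35,620 | .04 | .45 | .35 |

## 5 Discussion and Conclusion

The SCCR threshold describes the calibration sample, and $L$ converts it into a statement about new data. The conversion requires only the two dimensions and the sample size. At about thirty samples per dimension, a threshold of $.4$ permits a population correlation of $.58$.

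Our results concern linear probes of Gaussian embeddings, with encoders fixed independently of the calibration sample. We do not prove universality beyond this model. For $p>q$ and $\tau>0$, Theorem 4.2(b) shows that $L(\tau)$ is sharp among all residuals with sample leakage at most $\tau$. For SCCR itself in that regime, we show only that the worst case lies between $L(0)$ and $L(\tau)$.

## A Geometry of the band

### A.1 Construction and notation

We call a vector or matrix *normalized Gaussian* if its entries are independent $\mathcal N(0,1/n)$.

Both $\rho$ and $\hat\rho$ are invariant under a change of basis in either view. Let $\rho_1\ge\dots\ge\rho_p$ be the population canonical correlations, with $\rho_i=0$ for $i>q$, and put $\sigma_i=\sqrt{1-\rho_i^2}$. After centering and scaling, we may write the two $n$-row data matrices as $Z_e$ and
$$
Z_r=Z_e\Lambda+ED .
$$
Here $Z_e$ and $E$ are independent normalized Gaussian matrices, $\Lambda$ is $q\times p$ with diagonal $(\rho_i)$, and $D=\operatorname{diag}(\sigma_i)$.

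Write $Z_e=QR$ with $R=(Z_e^\top Z_e)^{1/2}$, and complete $Q$ to an orthogonal matrix $[Q\ Q_\perp]$. The matrices $G_1=Q^\top E$ and $G_2=Q_\perp^\top E$ are normalized Gaussian, independent of each other and of $Z_e$. For a unit vector $v$, put $\hat\theta(v)=\arcsin\hat\rho(v)$. Then
$$
\rho(v)=|\Lambda v|,\qquad
\tan\hat\theta(v)=\frac{|R\Lambda v+G_1Dv|}{|G_2Dv|}. \tag{3}
$$

Write $u=1+\rho x$ and $w=\sqrt{c_r-x^2}$. We use the identities
$$
u^2=(x+\rho)^2+\sigma^2(1-x^2),\qquad
N(x)^2:=u^2-\sigma^2(1-c_e)=(x+\rho)^2+\sigma^2(c_e-x^2). \tag{4}
$$
They show that $\alpha$ and $\beta$ are well defined, that $\sin\beta\le\sqrt{c_r}$, and that
$$
\alpha\le\beta\iff N\le\sigma w\iff(x+\rho)^2\le\sigma^2(c_r-c_e). \tag{5}
$$
If $c_r\le c_e$, then $N\ge\sigma w$ and hence $\alpha\ge\beta$. Also $\alpha+\beta\le\pi/2$, since $c_r<1-c_e$. Finally, $N$ is nondecreasing in $x$, so $N\ge N(-\sqrt{c_e})=|\rho-\sqrt{c_e}|$.

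Define
$$
\mathcal K=\{\mathbf x\in\mathbb R^3:|\mathbf x|^2\le c_r,\ x_1^2\le c_e\},\qquad
F_\rho(\mathbf x)=\big(\sigma(\sqrt{1-c_e}+x_3),\ N(x_1)+\sigma x_2\big).
$$
For fixed $x_1=x$, the point $F_\rho(\mathbf x)$ sweeps a disc of radius $\sigma w$. Its center has modulus $u$ and argument $\alpha$. Therefore
$$
\arg F_\rho(\mathbf x)\in[\alpha-\beta,\alpha+\beta],\qquad
|F_\rho(\mathbf x)|\ge u-\sigma w\ge1-\sqrt{c_r}. \tag{6}
$$
Every argument in this interval is attained on the boundary circle, where $|\mathbf x|^2=c_r$.

### A.2 Shape of the edges

**Lemma A.1.**

*(a) The edges are jointly continuous in $(\rho,c_r,c_e)$, and $e_-(1)=1$. The function $e_-$ is nondecreasing, and strictly increasing where it is positive. Hence $L$ is continuous.*

*(b) If $c_r\le c_e$ and $0<\rho<1$, then $\alpha-\beta$ has a unique minimizer and $\alpha+\beta$ has a unique maximizer. Both depend continuously on $\rho$.*

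*Proof.* (a) We optimize a continuous function over a continuously varying compact interval, which gives continuity. At $\rho=1$ we have $\alpha=\pi/2$ and $\beta=0$.

For fixed $x$, the difference $\alpha-\beta$ is strictly decreasing in $\nu=\sigma/u$. Moreover,
$$
\partial\nu/\partial\rho=-(\rho+x)/(\sigma u^2).
$$
Let $\rho'<\rho$, and let $x$ be a minimizer at $\rho$. If $x\ge-\rho'$, the same $x$ gives a strictly smaller value at $\rho'$.

If $x<-\rho'$, then $-\rho'$ is feasible. By (4), $\nu\le(1-x^2)^{-1/2}$, with equality when $x=-\rho$. Put
$$
\psi(y)=\arccos\sqrt{\frac{1-c_e}{1-y}}-\arccos\sqrt{\frac{1-c_r}{1-y}} .
$$
The value at $(\rho,x)$ is at least $\psi(x^2)$, and the value at $(\rho',-\rho')$ equals $\psi(\rho'^2)$. If $c_r\ge c_e$, then $\psi\le0$, so $e_-(\rho')=0$. If $c_r<c_e$, differentiation shows that $\psi$ is strictly increasing. Each case gives the claim.

(b) Put $H^2=u^2-\sigma^2w^2$. On $(-\sqrt{c_r},\sqrt{c_r})$,
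$$
\alpha'=\frac{\rho\sigma\sqrt{1-c_e}}{uN}>0,\qquad
\beta'=-\frac{\sigma(x+\rho c_r)}{uwH}.
$$
Expansion gives
$$
(x+\rho c_r)^2N^2-(1-c_e)\rho^2w^2H^2=u\,\Phi(x),
$$
where, with $b=1+c_r-c_e$,
$$
\Phi(x)=\rho(2-c_e)x^3+(c_e+2\rho^2b)x^2+\rho c_r(2c_e+\rho^2b)x-\rho^2c_r(1-c_r-c_e).
$$
Thus $\alpha'^2-\beta'^2$ has the sign of $-\Phi$. The factored identity also shows that
$$
\Phi(-\sqrt{c_r})\ge0,\qquad\Phi(-\rho c_r)<0,\qquad\Phi(\sqrt{c_r})>0 .
$$
The cubic therefore has a root in $(-\infty,-\sqrt{c_r}]$, exactly one root in $(-\rho c_r,\sqrt{c_r})$, and at most one in $(-\sqrt{c_r},-\rho c_r)$. It follows that $\alpha-\beta$ strictly decreases and then strictly increases, where the first phase may be empty. Likewise, $\alpha+\beta$ strictly increases and then strictly decreases. Uniqueness and compactness give continuity of the optimizers. ∎

## B Proof of Theorem 4.1

**Comparison results used in the proof.** Let $X_{ij}$ and $Y_{ij}$ be finite centered Gaussian arrays with equal variances. Suppose that $\mathbb EX_{ij}X_{ik}\le\mathbb EY_{ij}Y_{ik}$, and that $\mathbb EX_{ij}X_{lk}\ge\mathbb EY_{ij}Y_{lk}$ whenever $i\ne l$. Gordon (1985, Theorem 1.1) proves that, for all real $\psi_{ij}$,
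$$
\mathbb P\Big(\bigcap_i\bigcup_j\{X_{ij}\ge\psi_{ij}\}\Big)\ge
\mathbb P\Big(\bigcap_i\bigcup_j\{Y_{ij}\ge\psi_{ij}\}\Big).
$$
The case of a single $i$ is Slepian's inequality. We use the following standard consequence.

**Lemma B.1.** *Let $G,g,h$ be independent and normalized Gaussian. Let $y_v,a_v$ be fixed vectors indexed by a countable set. Let $f_v$ be continuous functions, all nondecreasing or all nonincreasing. Then*
$$
\mathbb P\big(\exists v:f_v(|y_v+Ga_v|)<0\big)\le
2\,\mathbb P\Big(\exists v:f_v\big(\big|y_v+|a_v|g\big|+\langle h,a_v\rangle\big)<0\Big).
$$

*Proof.* It suffices to treat finitely many $v$, with each set $\{f_v<0\}$ an open half-line. Let $\zeta\sim\mathcal N(0,1/n)$ be independent. For unit vectors $s$, compare the processes
$$
s^\top Ga_v+\zeta|a_v|\qquad\text{and}\qquad|a_v|\langle g,s\rangle+\langle h,a_v\rangle .
$$
The first covariance exceeds the second by
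$$
n^{-1}\big(|a_v||a_{v'}|-\langle a_v,a_{v'}\rangle\big)\big(1-\langle s,s'\rangle\big)\ge0,
$$
with equality when $v=v'$. Add $\langle y_v,s\rangle$ and maximize over $s$, using finite nets and passing to the limit. Gordon's inequality compares the events that some maximum is below its threshold. Slepian's inequality compares the events that some maximum is above it. Restricting to $\zeta\le0$ or $\zeta\ge0$, respectively, costs a factor of two. ∎

The next lemma removes the dependence on the population spectrum. Let $k\in\mathbb R^q$ and $h,l\in\mathbb R^p$ be independent and normalized Gaussian. For a unit vector $v$, define
$$
\mathbf x(v)=\left(\frac{\langle k,\Lambda v\rangle}{|\Lambda v|},\frac{\langle h,Dv\rangle}{|Dv|},\frac{\langle l,Dv\rangle}{|Dv|}\right),
$$
with $0/0=0$.

**Lemma B.2.** *For every spectrum and every $s\ge0$,*
$$
\mathbb P\Big(\sup_v|\mathbf x(v)|>\sqrt{c_r}+\frac{12+s}{\sqrt n}\Big)\le e^{-s^2/2}.
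$$

*Proof.* The supremum is a $1$-Lipschitz function of $(k,h,l)$. By Gaussian concentration, it suffices to bound its mean. Let $g_i=\sqrt n\,(k_i,h_i,l_i)$ for $i\le p$, adding independent coordinates to $k$ if $q<p$.

Fix $v$ and a unit vector $\omega\in\mathbb R^3$. Write $\rho=|\Lambda v|$ and $\sigma=|Dv|$, and set
$$
m_i=(\omega_1\rho_i/\rho,\ \omega_2\sigma_i/\sigma,\ \omega_3\sigma_i/\sigma),
$$
where terms with zero denominator are set to zero. Then
$$
\sqrt n\,\langle\omega,\mathbf x(v)\rangle=\sum_iv_i\langle m_i,g_i\rangle,\qquad\sum_iv_i^2|m_i|^2\le1 .
$$
Write $m_i=|m_i|\xi_i$ with $|\xi_i|=1$. Cauchy–Schwarz gives
$$
n\langle\omega,\mathbf x(v)\rangle^2\le\sum_i\langle\xi_i,g_i\rangle^2 .
$$

Since $\rho_i$ is nonincreasing and $\sigma_i$ is nondecreasing, the $\xi_i$ can be chosen to move monotonically along a quarter circle. The matrices $\xi_i\xi_i^\top$ therefore have total Frobenius variation at most $\pi/\sqrt2$. Put $M_j=\sum_{i\le j}(g_ig_i^\top-I_3)$. Summation by parts gives
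$$
\sum_i\langle\xi_i,g_i\rangle^2\le p+(1+\pi/\sqrt2)\max_{j\le p}\|M_j\|_F .
$$
The right side does not depend on $v$ or $\omega$. Since $\mathbb E\|M_p\|_F^2=12p$, Doob's inequality bounds its mean by $p+24\sqrt p\le(\sqrt p+12)^2$. ∎

*Proof of Theorem 4.1.* We prove that $\theta_--C\Delta\le\hat\theta\le\theta_++C\Delta$, which suffices because sine is increasing and $1$-Lipschitz on $[0,\pi/2]$. By continuity, we may restrict $v$ to a countable dense set of unit vectors. We may also assume $\varepsilon\sqrt n\ge24$, since the probability bound is otherwise vacuous for large $C$.

**Step 1: the failure events.** For the lower bound, put $\varphi=\theta_-(\rho)-C\Delta$, where $\rho=\rho(v)$. Only $v$ with $\varphi>0$ matter. By (3), failure means that
$$
\cos\varphi\,|R\Lambda v+G_1Dv|-\sin\varphi\,|G_2Dv|<0. \tag{7}
$$
For the upper bound, put $\varphi=\theta_+(\rho)+C\Delta$ and reverse the inequality. Only $v$ with $\varphi<\pi/2$ matter.

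**Step 2: replacing $G_2$ and $G_1$.** Apply Lemma B.1 twice, each time conditioning on the other variables. At the cost of a factor of four, the two norms in (7) become
$$
|R\Lambda v+\sigma g_1|+\langle h,Dv\rangle\qquad\text{and}\qquad\sigma|g_2|+\langle l,Dv\rangle .
$$

**Step 3: replacing $Z_e$.** Represent $g_1$ as $Q^\top\xi$, where $\xi\in\mathbb R^n$ is normalized Gaussian and independent of $Z_e,h,g_2,l$. Then
$$
|R\Lambda v+\sigma g_1|^2=|Z_e\Lambda v+\sigma\xi|^2-\sigma^2|Q_\perp^\top\xi|^2 .
$$
Outside an event of probability $2e^{-n\varepsilon^2/8}$, the quantity $|Q_\perp^\top\xi|^2$ is within $\varepsilon$ of $1-c_e$. We may therefore replace $|R\Lambda v+\sigma g_1|$ by
$$
\sqrt{\big(y_+^2-\sigma^2(1-c_e\pm\varepsilon)\big)_+},\qquad y=|Z_e\Lambda v+\sigma\xi|,
$$
choosing the sign that enlarges the failure event. This expression is nondecreasing in $y$, and $Z_e$ now enters only through $y$. A third application of Lemma B.1, conditional on $(\xi,h,g_2,l)$, replaces $y$ by
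$$
|\sigma\xi+\rho g_3|+\langle k,\Lambda v\rangle .
$$

**Step 4: concentration.** By Lemma B.2 and standard Gaussian norm bounds, the following hold for all $v$ with probability at least $1-Ce^{-n\varepsilon^2/C}$:
$$
|\mathbf x(v)|\le\sqrt{c_r}+\varepsilon,\qquad|x_1(v)|\le|k|\le\sqrt{c_e}+\varepsilon,
$$
$$
|g_2|=\sqrt{1-c_e}+O(\varepsilon),\qquad|\sigma\xi+\rho g_3|=1+O(\varepsilon).
$$
Clipping the first coordinate and then shrinking radially shows that $\mathbf x(v)$ lies within $2\varepsilon$ of some $\mathbf x\in\mathcal K$. The radicand in Step 3 is then $N(x_1)^2+O(\varepsilon)$. We have $N\ge|\rho-\sqrt{c_e}|$ and
$$
\big|\sqrt{(N^2+\delta)_+}-N\big|\le\frac{2|\delta|}{N+\sqrt{|\delta|}} .
$$
Since $\varepsilon\le2\Delta$, the replacement of the pair (denominator, numerator) in (3) equals $F_\rho(\mathbf x)+O(\Delta)$. The implied constant is absolute.

**Step 5: conclusion.** Let $\vartheta=\arg F_\rho(\mathbf x)$. The replaced left side of (7) is
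$$
|F_\rho(\mathbf x)|\sin(\vartheta-\varphi)+O(\Delta),
$$
and (6) gives $|F_\rho(\mathbf x)|\ge\kappa/2$.

For the lower bound, $\vartheta-\varphi\in[C\Delta,\pi/2]$, so the main term is at least $\kappa C\Delta/\pi$. For the upper bound, $\varphi-\vartheta\in[C\Delta,\pi/2+\arcsin\sqrt{c_r}]$, so the main term is at most $-\kappa^{3/2}C\Delta/\pi$. For $C$ large in terms of $\kappa$, neither failure can occur on the event of Step 4. ∎

## C Proof of Theorem 4.2

The comparison above works in one direction only. For the converse, we construct a vector that realizes a prescribed point $F_\rho(\mathbf x)$.

**Lemma C.1 (Adaptive exposure).** *Let $G$ be normalized Gaussian. In each of a fixed number of rounds, choose a unit vector $\bar a_j$ and receive $g_j$, then choose a unit vector $\bar u_j$ and receive $h_j$:*
$$
g_j=G\bar a_j+\sum_{i<j}(\zeta_{ij}-\bar u_i^\top G\bar a_j)\bar u_i,\qquad
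h_j=G^\top\bar u_j+\sum_{i\le j}(\zeta'_{ij}-\bar u_j^\top G\bar a_i)\bar a_i .
$$
*Here the padding variables $\zeta,\zeta'$ are independent $\mathcal N(0,1/n)$. Suppose each family of queries is orthonormal and depends on $(G,\zeta,\zeta')$ only through earlier outputs. Then each output is normalized Gaussian conditional on the past, and*
$$
G\bar a_j=g_j+\sum_{i<j}\langle h_i,\bar a_j\rangle\bar u_i+O_P(n^{-1/2}). \tag{8}
$$
*The same holds for several independent matrices queried in any interleaved order.*

*Proof.* By induction, given the past, the block of $G$ orthogonal to all earlier queries is normalized Gaussian in bases determined by the past. Each output reads one column or row of this block and fills the other coordinates with padding variables. For (8), note that $\langle h_i,\bar a_j\rangle=\bar u_i^\top G\bar a_j$ when $i<j$. ∎

For $t\in\mathbb R^3$, define $m_i=(t_1\rho_i,t_2\sigma_i,t_3\sigma_i)$ and
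$$
A=\frac1n\sum_{i\le p}\frac{\rho_i^2}{|m_i|^2},\qquad
B=\frac1n\sum_{i\le p}\frac{\sigma_i^2}{|m_i|^2},
$$
$$
\rho^2=\frac A{A+B},\qquad
\mathbf x=(t_1\sqrt A,\ t_2\sqrt B,\ t_3\sqrt B). \tag{9}
$$
Then $|\mathbf x|^2=c_r$. Also $x_1^2\le c_e$, because at most $q$ of the $\rho_i$ are nonzero.

**Lemma C.2 (Realization).** *Let $t$ depend on $n$ and remain bounded. Suppose $\min_i|m_i|$, $A$ and $B$ are bounded away from zero. For every $\eta>0$, with probability tending to one, some $v$ satisfies*
$$
|\rho(v)-\rho|<\eta,\qquad\big|\hat\theta(v)-|\arg F_\rho(\mathbf x)|\big|<\eta .
$$

*Proof.* By passing to subsequences, we may assume that $\rho$ and $\mathbf x$ converge. The limit of $\rho$ lies in $(0,1)$. Fix a number of rounds $J$. We write $\approx$ when a difference tends to zero in probability with $J$ fixed.

**Step 1: the construction.** Let $\mathcal V(k,h,l)\in\mathbb R^p$ have coordinates
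$$
\frac{\langle m_i,(k(i),h(i),l(i))\rangle}{|m_i|^2\sqrt{A+B}},
$$
where $k(i)=0$ for $i>q$. Start from $v_1=\mathcal V(k_0,h_0,l_0)$, using independent normalized Gaussian vectors. In round $j$, put $b_j=\Lambda v_j$ and $a_j=Dv_j$, and do the following.

1. Let $\bar b_j$ and $\bar a_j$ be the Gram–Schmidt vectors of the sequences $(b_j)$ and $(a_j)$. Query $Z_e$ at $\bar b_j$ to obtain $g_j^e$. Query $G_1$ and $G_2$ at $\bar a_j$ to obtain $g_j^1$ and $g_j^2$.
2. Draw an independent normalized Gaussian $g_j^0\in\mathbb R^{n-q}$. Put
$$
\xi_j=Qg_j^1+Q_\perp g_j^0,\qquad f_j=\rho g_j^e+\sigma\xi_j,\qquad y_j=Rb_j+\sigma g_j^1 .
$$
3. Let $\bar f_j,\bar u_j,\bar w_j$ be the Gram–Schmidt vectors of $(f_j),(y_j),(g_j^2)$. Query $Z_e^\top,G_1^\top,G_2^\top$ at these vectors to obtain $k_j,h_j,l_j$, respectively.
4. Set $v_{j+1}=\mathcal V(k_j,h_j,l_j)$.

If a Gram–Schmidt step is degenerate, use a unit vector orthogonal to the earlier ones, chosen as a function of them.

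**Step 2: independence.** First condition on $Z_e$, its padding variables and $(k_0,h_0,l_0)$. Lemma C.1 applies to $G_1$ and $G_2$. Since $[Q\ Q_\perp]$ is orthogonal, the family
$$
\mathcal W=(\xi_j,h_j,g_j^2,l_j)_{j\le J}
$$
consists of independent normalized Gaussian vectors. Its law does not depend on the conditioning variables, so it is independent of them.

Now condition instead on $\mathcal W$ and $(k_0,h_0,l_0)$. The queries $\bar b_j$ and $\bar f_j$ depend on $Z_e$ only through its earlier outputs, so Lemma C.1 applies to $Z_e$. Hence all the vectors $g_j^e,k_j,\xi_j,h_j,g_j^2,l_j$ are independent and normalized Gaussian.

**Step 3: limiting inner products.** The coefficients of $\mathcal V$ are bounded. The law of large numbers and (9) give
$$
\langle b_i,b_j\rangle\approx\rho^2\delta_{ij},\qquad\langle a_i,a_j\rangle\approx\sigma^2\delta_{ij},
$$
$$
\big(\langle k_i,b_j\rangle,\langle h_i,a_j\rangle,\langle l_i,a_j\rangle\big)\approx(\rho x_1,\sigma x_2,\sigma x_3)\,\delta_{i+1,j}.
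$$
Thus $b_j\approx\rho\bar b_j$ and $a_j\approx\sigma\bar a_j$. Similarly, $f_j\approx\bar f_j$ and $g_j^2\approx\sqrt{1-c_e}\,\bar w_j$. The three matrices have operator norms bounded in probability. Put $\mu=\rho x_1$ and $\bar f_0=\bar u_0=\bar w_0=0$. Then (8) gives
$$
\begin{aligned}
Z_eb_j+\sigma\xi_j&\approx\bar f_j+\mu\bar f_{j-1},\\
Rb_j+G_1a_j&\approx y_j+\sigma x_2\bar u_{j-1},\\
G_2a_j&\approx\sigma\sqrt{1-c_e}\,\bar w_j+\sigma x_3\bar w_{j-1}.
\end{aligned}\tag{10}
$$

**Step 4: the Gram matrix of the $y_j$.** The vector $Z_eb_j+\sigma\xi_j$ has components $y_j$ and $\sigma g_j^0$ in the bases $Q$ and $Q_\perp$. By (10), the Gram matrix of the $y_j$ is asymptotically tridiagonal. Its off-diagonal entries are $\mu$. Its diagonal entries are
$$
\gamma=1+\mu^2-\sigma^2(1-c_e),
$$
except for the first, which is $s_1=\gamma-\mu^2=\rho^2+\sigma^2c_e$.

We have $\gamma\pm2\mu=N(\pm x_1)^2\ge0$. Also $s_1\ge\rho\sqrt{c_e}\ge|\mu|$ and $s_1>0$. The Cholesky pivots satisfy $s_{j+1}=\gamma-\mu^2/s_j$. By induction, they lie in $[\gamma/2,\gamma]$ for $j\ge2$. The recursion map is nondecreasing, so the pivots are monotone. They converge to some $s\ge|\mu|$ with $s+\mu^2/s=\gamma$. Consequently,
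$$
y_j\approx\sqrt{s_j}\,\bar u_j+\frac{\mu}{\sqrt{s_{j-1}}}\,\bar u_{j-1},
\qquad
\sqrt s+\frac\mu{\sqrt s}=\sqrt{\gamma+2\mu}=N(x_1),
$$
where the second term of $y_j$ is absent for $j=1$.

**Step 5: averaging.** Put $v=J^{-1/2}\sum_{j\le J}v_j$. Then $|\Lambda v|\approx\rho$ and $|Dv|\approx\sigma$. Sum (10) over $j$ and use orthonormality. Letting first $n\to\infty$ and then $J\to\infty$, we obtain
$$
|R\Lambda v+G_1Dv|\to|N(x_1)+\sigma x_2|,\qquad
|G_2Dv|\to\sigma(\sqrt{1-c_e}+x_3)>0 .
$$
The lemma follows from (3). ∎

*Proof of Theorem 4.2.* (a) Theorem 4.1 gives one inequality for each edge. It remains to find directions near the edges.

First suppose that every $\rho_i$ lies in $[\delta,1-\delta]$. Take $|t_1|=\sin\lambda$ and $|(t_2,t_3)|=\cos\lambda$, with $\lambda\in[0,\pi/2]$. The hypotheses of Lemma C.2 then hold uniformly in $\lambda$. In (9), the quantities $\rho$ and $x_1^2$ are continuous functions of $\lambda$. We have $x_1^2=0$ at $\lambda=0$ and $x_1^2=c_r$ at $\lambda=\pi/2$.

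Let $x_\star(\rho)$ be the optimizer for the chosen edge, at the current ratios $p/n$ and $q/n$. It is continuous by Lemma A.1(b), and $0\le x_\star^2\le c_r$. By the intermediate value theorem, some $\lambda$ satisfies
$$
x_1^2=x_\star(\rho)^2 .
$$
Choose the sign of $t_1$ so that $x_1=x_\star(\rho)$. By (6) and $\alpha\ge\beta$, we can choose the direction of $(t_2,t_3)$ so that $\arg F_\rho(\mathbf x)=\theta_\pm(\rho)$. Lemma C.2 and uniform continuity of the edges give the claim.

For a general spectrum, clip each $\rho_i$ to $[\delta,1-\delta]$, keeping $Z_e$ and $E$ fixed. This changes $\Lambda$ and $D$ by $O(\sqrt\delta)$ in operator norm. With probability tending to one, the singular values of $[Z_e\ E]$ lie in a fixed compact subset of $(0,\infty)$. Hence $\rho(v)$ and $\hat\rho(v)$ change by $O(\sqrt\delta)$, uniformly in $v$. Let $\delta\to0$.

(b) If $p\le q$, apply (a) with all $\rho_i=\rho$. If $p>q$, fix a nearly optimal $x_1$ with $0<x_1^2<\lim c_e$. Choose $(x_2,x_3)$ with $|\mathbf x|^2=c_r$ so that $\arg F_\rho(\mathbf x)$ equals $\alpha+\beta$ or $\max(0,\alpha-\beta)$, according to the edge.

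Set $t=(x_1/\rho,x_2/\sigma,x_3/\sigma)$ and $\rho_1=\dots=\rho_q=r$, where
$$
\frac{r^2}{1-r^2}=\frac{\rho^2}{\sigma^2}\cdot\frac{c_r-x_1^2}{c_e-x_1^2}.
$$
Then $|m_i|^2=r^2c_e/\rho^2$ for $i\le q$, so $A=\rho^2$. The identity $t_1^2A+(t_2^2+t_3^2)B=c_r$ gives $B=\sigma^2$. Thus (9) returns the prescribed $\rho$ and $\mathbf x$. For $i>q$, we have $|m_i|^2=(c_r-x_1^2)/\sigma^2$, which is bounded away from zero. Lemma C.2 applies. ∎

## D Proofs of the leakage results

*Proof of Theorem 4.3.* (a) Every nonzero $v\in V$ satisfies
$$
e_-(\rho(v))\le\widehat{\operatorname{leak}}(V)+C\sqrt\varepsilon .
$$
The definition of $L$ gives the first claim. For the asymptotic claims, take $\varepsilon=n^{-1/4}$. Then use uniform convergence of $e_-$ and continuity of the limiting $L$.

(b) By Lemma A.1(a), $e_-(\rho)<\tau$. Here $\rho(v)=\rho$ for every $v$. Theorem 4.2(a) therefore shows that the smallest sample canonical correlation converges to $e_-(\rho)$. With probability tending to one, SCCR retains a nonzero subspace, whose leakage is $\rho$.

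(c) By (5), $e_-(\rho)=0$ exactly when $(\rho-\sqrt{c_e})_+\le\sigma\sqrt{c_r-c_e}$. This gives (1).

If $z_e$ is a subvector of $z_r$, we may take $Z_r=[Z_e\ E']$. Put $G'=Q^\top E'$. LEACE retains the vectors $(v_1,v_2)$ with $Rv_1+G'v_2=0$, and their squared population correlation is $|v_1|^2/(|v_1|^2+|v_2|^2)$. Its squared leakage is therefore
$$
\lambda_{\max}\big((W_1+W_2)^{-1}W_2\big),\qquad W_1=R^2,\quad W_2=G'G'^\top .
$$
These are independent $q\times q$ Wishart matrices with $n$ and $p-q$ degrees of freedom. The leakage thus has the law of the largest sample canonical correlation between independent Gaussian vectors of dimensions $q$ and $p-q$, with $n+p-q$ degrees of freedom.

Apply Theorem 4.2(a) to that problem, treating the smaller view as raw. With $\delta=c_r-c_e$, the limit is
$$
\sin\left(\arcsin\sqrt{\frac{c_e}{1+\delta}}+\arcsin\sqrt{\frac\delta{1+\delta}}\right).
$$
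This solves (1), because $\sin\theta-\sqrt\delta\cos\theta=\sqrt{1+\delta}\,\sin(\theta-\arctan\sqrt\delta)$. Finally, the subspace retained by SCCR contains the one retained by LEACE. ∎

*Proof of Corollary 4.4.* The zero set of $e_-$ follows from (5). When $c_r=c_e=c$, the cubic $\Phi$ equals $x+\rho$ times the quadratic in (2). For $\rho>\sqrt c$, we have $\Phi(-\sqrt c)>0$, so the minimizer is a root of $\Phi$ in $(-\sqrt c,-\rho c)$. It differs from $-\rho$, and is therefore the negative root of (2).

Evaluating instead at $x=-\sqrt c$ gives
$$
e_-(\rho)\le\frac{\rho-\sqrt c}{1-\rho\sqrt c},
$$
which yields the lower bound on $L$.

As $c\to0$, uniformly for $\rho$ in compact subsets of $(0,1)$,
$$
\alpha-\beta=\arcsin\rho+\sigma\big(x-\sqrt{c-x^2}\big)+O(c).
$$
The minimum of $x-\sqrt{c-x^2}$ is $-\sqrt{2c}$. The derivative of $\operatorname{artanh}(\sin\theta)$ is $1/\cos\theta$, so
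$$
\operatorname{artanh}e_-(\rho)=\operatorname{artanh}\rho-\sqrt{2c}+O(c).
$$
Monotonicity of $e_-$ allows us to invert this expansion. ∎

*Proof of Proposition 4.5.* All three sample blocks equal the same matrix $S$. The ridge used by Tello Ayala et al. is $\lambda=a\operatorname{tr}(S)/(d(1-a))$, where
$$
a=\min\left\{a_{\max},\ \frac{(1-2/d)\operatorname{tr}S^2+(\operatorname{tr}S)^2}{(n+1-2/d)\big(\operatorname{tr}S^2-(\operatorname{tr}S)^2/d\big)}\right\}.
$$
The standard Wishart limits are
$$
\operatorname{tr}S/d\to1,\qquad\operatorname{tr}S^2/d\to1+c,\qquad\|S\|_2\to(1+\sqrt c)^2<3,
$$
in probability. The fraction in the definition of $a$ therefore tends to one, and $\lambda\to a_{\max}/(1-a_{\max})$.

The regularized canonical correlations are $s/(s+\lambda)$, where $s$ ranges over the eigenvalues of $S$. With probability tending to one, all of them are below $3(1-a_{\max})/a_{\max}$, and no direction is removed. ∎
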